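# CONVERGENCE TIME OF POSITIVE-POLARITY TSETLIN MACHINES WITH $q$ IRRELEVANT BITS: MANY CLAUSES CAN COST NEARLY $2^q$ SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Tsetlin Machine (TM) classifies by a vote of conjunctive clauses. Recent work states that it converges almost surely, in infinite time, to a Boolean operator whose input is padded with $q$ irrelevant bits, and suggests that polynomially many samples suffice. We show that the convergence time can be essentially the size of the truth table, even for the 2-bit AND.

We consider any fixed non-constant operator, uniform irrelevant bits, and a positive-polarity TM whose automata, of any depth, start at random next to the decision boundary. Let the number $m$ of clauses lie between a large power of $q$ and $\exp(q^{1/20})$, and let $(\ln m)^5\le s\le q^{1/4}$ and $T\le q^{1/4}$. With high probability, convergence then takes $2^{(1+o(1))q}$ samples. Moreover, every clause of the converged TM contains irrelevant literals, and every resolution proof that the TM covers a sub-pattern has length $2^{\Omega(q)}$. For arbitrary constants $s>1$ and $T$, we also give a polynomial $m$ for which convergence takes $2^{\Omega(q)}$ samples. The cause is that the clauses behave like a random formula, which training must push close to its satisfiability threshold.

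## 1 INTRODUCTION

A TM (Granmo, 2018) maintains a collection of conjunctive clauses. Each literal of each clause is governed by a Tsetlin Automaton (TA), a bounded counter that decides whether the literal is included. Positive samples generate Type I feedback and negative samples generate Type II feedback. The hyperparameter $s$ sets the rate at which literals are forgotten. The hyperparameter $T$ switches off Type I feedback on samples that already receive $T$ votes.

Convergence has been analyzed for the 1-bit operators (Zhang et al., 2022), for XOR (Jiao et al., 2022), and for a variant with independently updated literals (Belaid et al., 2025). The closest work is that of Zhang et al. (2026), which we cite with the numbering of its submitted version. Its Theorems 4, 5, 8 and 9 state that irrelevant bits do not prevent almost sure convergence, provided that there are enough clauses relative to $T$. Its Remark 5 offers two explanations: the irrelevant bits are excluded, or they cancel between clauses containing opposite literals. Its Appendix J.3 suggests, without proof, that polynomial-sized training sets suffice and that exhaustive coverage of the inputs is unnecessary.

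Those theorems do not bound the convergence time. We show how large it can be under their hypotheses. Our results concern positive-polarity clauses, uniform irrelevant bits and random initialization next to the decision boundary.

- In the range of hyperparameters given in Eq. (1), convergence takes $2^{(1+o(1))q}$ samples (Theorem 1).
- In that range, the delay comes with misclassified inputs under every voting threshold. Unlimited passes over a training set of size between $m^8$ and $2^{(1-\varepsilon)q}$ do not remove them (Theorem 2).
- For all constants $s>1$ and $T$, some polynomial number of clauses gives exponential convergence time (Theorem 3).
- In the range of Eq. (1), the converged TM uses neither exclusion nor pairwise cancellation. Its correctness has only exponentially long resolution proofs (Theorem 4).

The target is a fixed function of a constant number of bits, so it can be identified from $O(\log q)$ samples by enumeration. The lower bounds therefore come from the TM's dynamics. They concern exact learning, which is the notion used in the theorems above. They do not rule out fast approximate learning, or fast convergence with other hyperparameters.

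We borrow two methods. The second moment method for random formulas of growing width was used by Frieze & Wormald (2005). Resolution lower bounds through expansion are due to Chvátal & Szemerédi (1988) and Ben-Sasson & Wigderson (2001). Our contribution is to find such a formula inside TM training, and to show that the clauses altered by the data cannot fill its gaps.

## 2 NOTATIONS OF THE TM

**Data.** Fix $k$ and a non-constant $f:\{0,1\}^k\to\{0,1\}$. An input is a pair $(a,z)$ with label $f(a)$. The relevant part $a$ has a fixed distribution in which every value has probability at least $\pi_0>0$. The irrelevant part $z$ is uniform on $\{0,1\}^q$ and independent of $a$. A *sub-pattern* is a value $a$ with $f(a)=1$.

In *online training*, each step uses a fresh sample. In *training on a set*, $n$ independent samples are drawn once, and each step uses a uniformly chosen one of them.

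**Clauses.** There are $m$ clauses, all of positive polarity. Each has one TA per literal, with states $1,\dots,2N$. The literal is included when the state exceeds $N$. All TAs start independently and uniformly in $\{N,N+1\}$. The depth $N\ge1$ is arbitrary and may depend on $q$.

We identify a clause with its set of included literals. It *accepts* an input that satisfies all of them. The vote $v$ is the number of accepting clauses. In testing, empty clauses are ignored and the TM outputs 1 when the vote is at least $Th$. We write $\mathrm{err}$ for the probability of misclassifying a fresh sample, minimized over $Th$.

**Training.** On a positive sample, each clause independently receives Type I feedback with probability $u_1$. On a negative sample, each independently receives Type II feedback with probability $u_2$. Here

$$u_1=\frac{T-\min(T,v)}{2T},\qquad u_2=\frac{T+\min(T,v)}{2T}.$$

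The feedback tables of Zhang et al. (2026) amount to the following rules, with states clipped to $[1,2N]$.

- *Type I.* Each literal tosses an independent *coin* $\xi\in\{0,1\}$ with $P(\xi=1)=1/s$. If the clause accepts the sample and the literal is true, its state rises by $1-\xi$. Otherwise its state falls by $\xi$.
- *Type II.* If the clause accepts the sample, the state of every false literal rises by 1.

The TM is *absorbed*, or has converged, when every positive input has $v\ge T$ and no clause accepts a negative input. It then never changes, and $\mathrm{err}=0$.

**Conventions.** Limits are taken as $q\to\infty$, and "w.h.p." means with probability tending to 1. For a binomial variable $Y$ with mean $M$, we use the Chernoff bound $e^{-M}(eM/r)^r$. It bounds $P(Y\le r)$ when $r\le M$, and $P(Y\ge r)$ when $r\ge M$.

## 3 CONVERGENCE ANALYSIS WITH MANY CLAUSES

The two theorems of this section assume

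$$q^{100k}\le m\le \exp(q^{1/20}),\qquad (\ln m)^5\le s\le q^{1/4},\qquad 1\le T\le q^{1/4}.\tag{1}$$

The exponents are not optimized. For large $q$, the conditions on $T$ and $m$ in Zhang et al. (2026) are satisfied.

**Theorem 1.** *Assume Eq. (1) and fix $\varepsilon\in(0,1)$. In online training, the number of steps until absorption is w.h.p. at least $2^{(1-\varepsilon)q}$ and at most $m^2\,2^q$.*

**Theorem 2.** *Assume Eq. (1) and fix $\varepsilon\in(0,1)$. Let $L=L(q)$ satisfy $T^2s\ln q=o(L)$ and $L\le(1-\varepsilon)q\ln2$. Then w.h.p. the inequality $\mathrm{err}\ge e^{-(1+\varepsilon)L}$ holds*

*(a) at all but $m^9$ of the first $e^L$ steps of online training;*

*(b) at all but $m^9$ steps of an infinite run on a training set of size $n$, for any given $n$ with $m^8\le n\le e^L$.*

The idea is as follows. Most clauses do nothing but forget their initial literals, so they form a random formula. When this formula gives a sub-pattern $M$ votes on average, it leaves roughly a fraction $e^{-M}$ of the values of $z$ uncovered. Further forgetting needs a positive sample with fewer than $T$ votes, and the wait for one is roughly $e^M$. Uncovered values survive until $M$ is close to $q\ln 2$.

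### 3.1 Shadows of the clauses

A *round* is a step whose sample is positive and has $v<T$. In a round, $1/(2T)\le u_1\le1/2$. We let clause $c$ receive feedback in round $j$ when $U_{c,j}\le u_1$, where the $U_{c,j}$ are independent and uniform on $[0,1]$.

The *age* of a clause is the number of Type I feedbacks it has received. All coins are drawn in advance, and a clause uses the $i$-th coin of each literal at its $i$-th Type I feedback. A clause is *hit* when it receives feedback on a sample that it accepts. Fewer than $T$ clauses are hit in any round.

The *shadow* $S_c(\tau)$ consists of the literals of clause $c$ that start in state $N+1$ and whose first $\tau$ coins are all 0. Shadows shrink as $\tau$ grows. The feedback rules give the following fact, used throughout:

> A clause of age $\tau$ contains $S_c(\tau)$. If it has never been hit, it equals $S_c(\tau)$.

Each literal belongs to $S_c(\tau)$ independently with probability $p_\tau=\frac12(1-1/s)^\tau$. Put $\lambda_\tau=qp_\tau$. Write $A_c(\tau)$ and $Z_c(\tau)$ for the relevant and irrelevant literals of the shadow.

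A set of relevant literals is *sound* if no negative input satisfies it. It is a *certificate* of a sub-pattern $a$ if it is sound and $a$ satisfies it. A certificate has at most $k$ literals. Define

$$\kappa_a(p)=\sum_{A\text{ certificate of }a}p^{|A|}(1-p)^{2k-|A|},\qquad \mu_a(\tau)=m\,\kappa_a(p_\tau)(1-p_\tau)^q,$$

and let $\mu(\tau)$ be the minimum of $\mu_a(\tau)$ over sub-patterns. Thus $\mu_a(\tau)$ is the expected vote for $(a,z)$ from shadows with a sound relevant part. The $k$ literals that are true on $a$ always form a certificate, so $\kappa_a(p)\ge p^k(1-p)^k$.

**Example.** For AND, the only certificate is $\{x_1,x_2\}$, and $\mu(\tau)=mp_\tau^2(1-p_\tau)^{q+2}$.

### 3.2 The lemmas

The lemmas refer to a deterministic age $\tau^*$, with $\lambda=\lambda_{\tau^*}$. So that they also serve Section 4, they assume only that, for a constant $s_0>1$,

$$q^{100k}\le m\le \exp(q^{1/20}),\quad s_0\le s\le q^{1/4},\quad T\le q^{1/4},\quad 0.9\ln m\le\lambda\le\ln m.\tag{2}$$

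Since $1/s\le\ln\frac{s}{s-1}\le1/(s-1)$, we have

$$(s-1)\ln\frac{q}{2\lambda}\le\tau^*\le s\ln q.\tag{3}$$

Set

$$b=\lceil4s\rceil,\quad \tau_1=\tau^*-b,\quad \tau_0=\tau^*-2b,\quad W=\lceil10\ln m\rceil,\quad G=2T^2\tau^*.$$

For large $q$, we have $\tau_0>0$ and $G\le q$. A clause is *wide* if it has at least $W$ irrelevant literals.

**Lemma 1.** *(i) W.h.p., every $c$ satisfies $\lambda/10\le|Z_c(\tau^*)|\le12\ln m$ and $|Z_c(\tau_1)|\ge W$.*

*(ii) For $1\le\tau\le\tau^*$, we have $\mu_a(\tau-1)\le\rho\,\mu_a(\tau)$, where $\rho=e^{-\lambda/(2s)}$.*

The proof is in Appendix A. The next lemma, proved in Appendix B, describes what the data do to a clause.

**Lemma 2.** *In online training, and in training on a set of size $n\ge m^8$, the following hold w.h.p.*

*(i) As long as all ages are at most $\tau_1$, no clause accepts a presented sample.*

*(ii) If the first hit of a clause is of Type II and occurs at an age in $[\tau_0,\tau^*]$, the clause is wide from then on, as long as its age is at most $\tau^*$.*

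*(iii) Whenever at most $q$ rounds have occurred and the last $m^8$ steps contained no round, every never-hit clause of age at most $\tau^*$ is wide or rejects all negative inputs.*

Clauses that have been hit depend on the whole training history. We handle this dependence with a statement that holds for all conjunctions at once. It is proved in Appendix C.

**Lemma 3.** *Let $D_1,\dots,D_m$ be independent, identically distributed sets of irrelevant literals. Each is obtained by drawing a random density $\eta\in[\lambda/q,1]$ and then including every literal independently with probability $\eta$. Suppose that $M=m\,\mathbb E(1-\eta)^q\le(1-\delta)q\ln2$ for a constant $\delta>0$. Let $H$ be the set of $z$ that satisfy no $D_c$. Then w.h.p. $|H|\ge\frac12e^{-M}2^q$, and every set $D$ of irrelevant literals is satisfied by at most a fraction*

$$2\,(3/4)^{\min(|D|,W)/2}$$

*of $H$.*

By a *period* we mean an initial segment of training, which may be random and may be infinite.

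**Lemma 4.** *Use either training mode of Lemma 2. Let $\bar\tau_1,\dots,\bar\tau_m\le\tau^*$ be independent, identically distributed caps, independent of the initial states and the coins. Suppose that $\mathbb E\mu_a(\bar\tau_c)\le M\le(1-\delta)q\ln2$ for some sub-pattern $a$ and constant $\delta>0$. Consider a period during which, w.h.p.:*

*(P1) no clause is older than its cap;*

*(P2) there are at most $2T\tau^*$ rounds;*

*(P3) a clause that is hit at an age below $\tau_0$ never becomes older than $\tau_1$.*

*Then w.h.p., at all but $m^9$ steps of the period, $v(a,z)=0$ for at least a fraction $\frac14e^{-(1+o(1))M}$ of all $z$. At those steps, $\mathrm{err}\ge\frac{\pi_0}4e^{-(1+o(1))M}$.*

**Proof of Lemma 4:** Let $\hat\tau_c$ be the largest $\tau\le\bar\tau_c$ for which $A_c(\tau)$ is a certificate of $a$, and put $D_c=Z_c(\hat\tau_c)$. If there is no such $\tau$, let $D_c$ contain all irrelevant literals, which corresponds to $\eta=1$. The variable $\hat\tau_c$ is independent of the initial states and coins of the irrelevant literals. Hence the $D_c$ have the form required in Lemma 3.

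Condition on the cap. For $\tau<\bar\tau_c$, the event $\hat\tau_c=\tau$ requires a certificate to lose a literal at the next age. Its probability is therefore at most $\kappa_a(p_\tau)k/s$. By Lemma 1(ii) and $\rho/(1-\rho)\le2s/\lambda$,

$$m\,\mathbb E(1-\eta)^q\le\mathbb E\Big[\mu_a(\bar\tau_c)+\frac ks\sum_{\tau<\bar\tau_c}\mu_a(\tau)\Big]\le\Big(1+\frac{2k}\lambda\Big)M.$$

Lemma 3 thus applies with $\delta/2$. Let $H$ be the resulting set.

Discard the first $m^8$ steps, every round, and the $m^8$ steps after every round. By (P2), at most $m^9$ steps are discarded. At any remaining step of the period, each clause is of one of three kinds.

1. *It has had a Type I hit.* There are at most $G\le q$ such clauses. Each contains $Z_c(\tau^*)$, so it accepts $(a,z)$ for at most a fraction $2(3/4)^{\lambda/20}\le2m^{-0.012}\le2q^{-1.2}$ of the $z\in H$.
2. *It has had only Type II hits, and at least one.* It is wide by Lemma 2(ii), or by (P3) and Lemma 1(i).
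3. *It has never been hit.* By Lemma 2(iii), it is wide or rejects all negative inputs. Suppose the latter, let $\tau$ be its age, and suppose that it accepts $(a,z)$. Then $A_c(\tau)$ is a certificate of $a$. Hence $\tau\le\hat\tau_c$ and $Z_c(\tau)\supseteq D_c$, so $z\notin H$.

The wide clauses together cover at most a fraction $2m(3/4)^{5\ln m}\le2m^{-0.4}$ of $H$. The clauses of the first kind together cover at most a fraction $2q^{-0.2}$. So $v(a,z)=0$ on at least half of $H$. A positive threshold misclassifies these inputs, and any other threshold misclassifies all negative inputs. ■

The last lemma shows that rounds become rare.

**Lemma 5.** *Fix an age $\tau^-$. For each sub-pattern $a$, let $I_a$ be a set of clauses determined by the initial states, the coins and the $U_{c,j}$. Suppose that*

$$Y_a(z)=\#\{c\in I_a: z\text{ satisfies }Z_c(\tau^-)\}$$

*is binomial with mean at least $M$ for every $a$ and $z$, where $G=o(M)$. Let $Q$ be the set of positive inputs with $Y_a(z)<T+G$.*

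*(i) The set $Q$ is independent of the samples, and each input belongs to it with probability at most $e^{-(1-o(1))M}$.*

*(ii) Suppose that at most $2T\tau^*$ rounds have occurred. Suppose also that, for all $a$, each $c\in I_a$ has an age $\tau\ge\tau^-$ at which $A_c(\tau)$ is a certificate of $a$. Then only a sample in $Q$ can cause a round.*

**Proof of Lemma 5:** Part (i) is the Chernoff bound with $r=T+G=o(M)$. In (ii), a clause of $I_a$ has contained a sound set since the start, so it has had no Type II hit. At most $G$ clauses have had a Type I hit. All other clauses of $I_a$ equal their shadows, and therefore $v(a,z)\ge Y_a(z)-G$. ■

### 3.3 Proofs of the theorems

Both proofs use the following construction. Assume Eq. (1), and let $M\le q$ satisfy $T^2s\ln q=o(M)$.

*Choice of $\tau^*$.* Let $\tau^*$ be the first age with $\mu(\tau^*)\ge M$. If $\lambda_\tau\ge\ln m$, then $\mu(\tau)\le1$. At the first age with $\lambda_\tau\le0.91\ln m$, we still have $\lambda_\tau\ge0.9\ln m$, and

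$$\mu(\tau)\ge\tfrac12\,m\,q^{-k}e^{-\lambda_\tau}\ge\tfrac12q^{8k}\ge M.$$

Hence $\tau^*$ exists and Eq. (2) holds.

Put $\Delta=\lceil4\sqrt{\tau^*\ln m}\,\rceil$ and $\tau^-=\tau^*-3\Delta$. By Eqs. (1) and (3), $\lambda\Delta/s=O((\ln m)^{-1/2})$. Thus $\lambda_\tau=\lambda+o(1)$ and $\mu_a(\tau)=(1+o(1))\mu_a(\tau^*)$, uniformly for $\tau^-\le\tau\le\tau^*$. In particular, $\mu(\tau^*)=(1+o(1))M$.

*The period.* Let $V$ be the sum of $u_1$ over the rounds so far. The period ends just before the first round that takes $V$ above $\tau^*-\Delta$. Each round adds at least $1/(2T)$ to $V$, which gives (P2).

The age of a clause minus $V$ is a martingale. Its increments are bounded by 1, and the sum of its conditional variances is at most $V$. By the inequality of Freedman (1975), its absolute value reaches $\Delta$ during the period with probability at most

$$2\exp\Big(-\frac{\Delta^2}{2(\tau^*+\Delta)}\Big)\le2m^{-4}.$$

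So w.h.p. all ages stay within $\Delta$ of $V$. This gives (P1) with all caps equal to $\tau^*$.

By Lemma 2(i), hits occur only after some age exceeds $\tau_1$. From then on, all ages exceed $\tau_1-2\Delta\ge\tau_0$. This gives (P3).

*The end of the period.* The round that ends the period starts from $V>\tau^*-\Delta-\frac12$, when all ages lie in $[\tau^-,\tau^*]$. Let $I_a$ contain the clauses for which $A_c(\tau^-)=A_c(\tau^*)$ and this set is a certificate of $a$. Then $Y_a(z)$ is binomial with mean at least

$$(1-3k\Delta/s)\,\mu_a(\tau^-)\ge(1-o(1))M.$$

By Lemma 5, w.h.p. only a sample in $Q$ can end the period.

**Proof of Theorem 2:** Take $M=(1+\varepsilon/2)L\le(1-\varepsilon/2)q\ln2$. The probability that any of at most $e^L$ independent samples lies in $Q$ is at most $e^{L-(1-o(1))M}=o(1)$. Hence w.h.p. the period contains the first $e^L$ steps in case (a), and is infinite in case (b). Apply Lemma 4 to a sub-pattern attaining $\mu(\tau^*)$. At all but $m^9$ steps of the period,

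$$\mathrm{err}\ge\tfrac{\pi_0}4e^{-(1+o(1))M}\ge e^{-(1+\varepsilon)L}.\qquad■$$

**Proof of Theorem 1:** For the lower bound, apply Theorem 2(a) with $\varepsilon/2$ and $L=(1-\varepsilon/2)q\ln2$. A TM absorbed before step $2^{(1-\varepsilon)q}$ would have zero error at more than $m^9$ of the first $e^L$ steps.

For the upper bound, take $M=q$. Then $\mathbb E|Q|\le2^{k+q}e^{-(1-o(1))q}=o(1)$. So w.h.p. the period is infinite, and the whole run has at most $q$ rounds.

Consider the sum of $\min(\text{state},N+1)$ over all $2m(k+q)$ TAs. It starts within $2m(k+q)$ of its maximum, and a round lowers it by at most $2m(k+q)$. A Type II hit raises it by $k+q$, because all false literals of an accepting clause are excluded. There are therefore at most $2m(q+1)$ Type II hits.

Call a step *active* if it is a round or contains a Type II hit. We have shown that w.h.p. there are fewer than $5mq$ active steps. Before absorption, each step is active with conditional probability at least $\pi_02^{-q}/2$. The expected time until absorption or the $5mq$-th active step, whichever comes first, is thus $O(mq2^q)$. Markov's inequality gives the upper bound. ■

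**Remark 1.** The inputs with no vote in Theorem 2 may be rare, but they are close to almost all inputs of their sub-pattern. They form at least a fraction $e^{-2L}$ of the values of $z$. The Hamming distance to this set deviates from its mean by $t$, in either given direction, with probability at most $e^{-2t^2/q}$ (McDiarmid, 1989). So for all but a fraction $e^{-2L}$ of the values of $z$, flipping at most $2\sqrt{qL}$ irrelevant bits removes every vote.

## 4 CONVERGENCE ANALYSIS FOR FIXED $s$ AND $T$

Eq. (1) makes $s$ grow slowly with $q$. An exponential lower bound also holds for every constant choice of $s$ and $T$, if $m$ is chosen suitably.

**Theorem 3.** *Fix $s>1$, $T\ge1$ and $\varepsilon\in(0,1)$, and let $\alpha=(1-\varepsilon)T^{-\lceil4s\rceil}$. There is $m=m(q)$, with $q\le m\le q^{O(1)}$ and independent of $N$, for which the following holds. W.h.p., online training is not absorbed within $2^{\alpha q}$ steps, and $\mathrm{err}>0$ at all but $m^9$ of these steps.*

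Ages are now too dispersed to be treated as equal. The sound votes come mainly from the clauses that happen to receive feedback in every round.

**Proof of Theorem 3:** Let $\tau^*$ be the last age with $\lambda_{\tau^*}\ge100(s+k)\ln q$, so that $\lambda=O(\ln q)$. Put $M=(1-\varepsilon/2)q\ln2$. Since $\mu(\tau^*)$ is proportional to $m$, we may take the least $m$ with

$$2^{-\tau^*}\mu(\tau^*)\ge M.$$

We have $2^{\tau^*}\le q^s$, $q^{-k}\le\kappa_a(p_{\tau^*})\le1$ and $\frac12e^{-\lambda}\le(1-p_{\tau^*})^q\le e^{-\lambda}$. These give $\lambda\le\ln m\le\lambda+(s+k+2)\ln q$. Thus $m$ is polynomial, Eq. (2) holds, and $2^{-\tau^*}\mu(\tau^*)=(1+o(1))M$.

Let the period end just before round $\tau^*+1$, and use the caps

$$\bar\tau_c=\#\{j\le\tau^*:U_{c,j}\le1/2\}.$$

Properties (P1) and (P2) are immediate. By Lemma 2(i), hits occur only after more than $\tau_1$ rounds, when fewer than $b$ rounds of the period remain. Since $\tau_0+b=\tau_1$, (P3) follows.

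For a sub-pattern $a$ attaining $\mu(\tau^*)$, Lemma 1(ii) and $\rho\le q^{-50}$ give

$$\mathbb E\mu_a(\bar\tau_c)\le2^{-\tau^*}\sum_{i}\binom{\tau^*}{i}\rho^i\mu_a(\tau^*)=2^{-\tau^*}(1+\rho)^{\tau^*}\mu(\tau^*)=(1+o(1))M.$$

By Lemma 4, w.h.p. $\mathrm{err}>0$ at all but $m^9$ steps of the period.

It remains to show that the period is long. For each sub-pattern $a$, let $I_a$ contain the clauses $c$ such that:

- $A_c(\tau^*)$ is a certificate of $a$;
- $U_{c,j}\le1/2$ for all $j\le\tau_1$;
- $U_{c,j}\le1/(2T)$ for all $\tau_1<j\le\tau^*$.

By Lemma 2(i), the first $\tau_1$ rounds have $u_1=1/2$. These clauses therefore have age $\tau^*$ after round $\tau^*$. With $\tau^-=\tau^*$, the variable $Y_a(z)$ is binomial with mean $T^{-b}2^{-\tau^*}\mu_a(\tau^*)\ge T^{-b}M$.

By Lemma 5, w.h.p. none of the first $2\cdot2^{\alpha q}$ samples ends the period. Since $2^{\alpha q}>m^9$ for large $q$, both claims follow. ■

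**Remark 2.** For comparison, take the 2-bit AND with $T=1$ and fixed $s>1$ and $N$. A single clause is absorbed in expected time $q^{O(1)}$, by the elementary argument in Appendix E. With the polynomial number of clauses in Theorem 3, the time is at least $2^{(1-\varepsilon)q}$ w.h.p. Adding clauses can therefore slow convergence exponentially.

## 5 REVISIT THE IRRELEVANT LITERALS AFTER CONVERGENCE

A set of clauses *covers* a sub-pattern $a$ if, for every $z$, one of them accepts $(a,z)$. A clause that excludes all irrelevant bits can do this alone. Two clauses can do it by cancelling an irrelevant bit.

Let $F_a$ be the formula in the variables $z$ which says that no clause accepts $(a,z)$. It has one disjunction for each clause whose relevant literals are satisfied by $a$, consisting of the negations of that clause's irrelevant literals. The TM covers $a$ exactly when $F_a$ is unsatisfiable.

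A *resolution refutation* derives the empty disjunction by repeatedly inferring $E\vee E'$ from $E\vee z_i$ and $E'\vee\neg z_i$.

**Theorem 4.** *Assume Eq. (1) and online training. There is a constant $\gamma>0$ such that w.h.p. the absorbed TM has the following properties.*

*(i) Every clause contains at least $0.09\ln m$ irrelevant literals.*

*(ii) Every set of clauses that covers a sub-pattern has more than $\gamma q/\ln m$ members.*

*(iii) For every sub-pattern $a$, the formula $F_a$ is unsatisfiable, and all its resolution refutations have length $2^{\Omega(q)}$.*

We need an expansion property, proved in Appendix D.

**Lemma 6.** *Under Eq. (2), there is a constant $\gamma>0$ such that w.h.p. the following holds for all $r\le r_0:=\lfloor\gamma q/\lambda\rfloor$. Among any $r$ of the sets $Z_c(\tau^*)$, at least $r\lambda/20$ variables occur exactly once.*

We also use the size–width theorem of Ben-Sasson & Wigderson (2001). Suppose that an unsatisfiable formula in $q$ variables has disjunctions of at most $w_0$ literals, and that each of its refutations contains a disjunction of at least $w\ge w_0$ literals. Then each refutation has length $\exp(\Omega((w-w_0)^2/q))$.

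**Proof of Theorem 4:** Take $M=q$ in Section 3.3. W.h.p. the period is infinite, so clause $c$ always contains $Z_c(\tau^*)$. Lemma 1(i) gives (i).

Let $F$ consist of the disjunctions $\bigvee_{\ell\in Z_c(\tau^*)}\neg\ell$, with tautologies removed. Every non-tautological disjunction of $F_a$ contains one of $F$. Since the absorbed TM covers $a$, both formulas are unsatisfiable. A refutation of $F_a$ yields one of $F$ that is no longer.

Define the *rank* of a disjunction $E$ as the least number of members of $F$ that imply it. In a smallest such set, any variable that occurs exactly once must occur in $E$. To see this, remove the member containing that variable, and choose an assignment that satisfies the remaining members and falsifies $E$. If $E$ did not contain the variable, flipping it would satisfy the whole set while still falsifying $E$.

By Lemma 6, a disjunction of rank $r\le r_0$ therefore has at least $r\lambda/20$ literals. In particular, the empty disjunction has rank greater than $r_0$, which proves (ii).

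Members of $F$ have rank 1, and the rank of an inferred disjunction is at most the sum of the ranks of its two premises. So the first line of a refutation with rank above $r_0/2$ has rank at most $r_0$. It has at least $r_0\lambda/40=\Omega(q)$ literals. The size–width theorem with $w_0=12\ln m$ proves (iii). ■

## 6 INSIGHTS FOR PRACTICAL USAGE

The theorems are asymptotic and use large clause counts, so they do not predict running times on benchmarks. They do identify three cautions.

First, a large ratio $m/T$ is not always safe. Once random clauses cover almost all positive samples, $T$ blocks the feedback that would remove their irrelevant literals.

Second, more epochs cannot replace the missing samples, as Theorem 2(b) shows. This gives a reason to shorten clauses by a separate mechanism. Clause size constraints (Abeyrathna et al., 2023) and literal pruning (Dumbre et al., 2026) are candidates, although we have not analyzed them.

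Third, a converged TM need not be easy to check. Przybysz et al. (2023) verify properties of TMs with SAT solvers. In the setting of Theorem 4, a resolution-based solver given $F_a$ needs exponential time, although the TM may compute nothing more than $x_1\wedge x_2$.

## 7 CONCLUSIONS

For positive-polarity TMs with random boundary initialization, the infinite-time guarantees for irrelevant bits cannot be improved to any bound $2^{(1-\varepsilon)q}$ without further assumptions. In the range of Eq. (1), the convergence time is $2^{(1+o(1))q}$, and the converged machine has no short resolution proof of its coverage. Exponential time also occurs for every fixed $s>1$ and $T$ with a suitable polynomial number of clauses. Our analysis does not cover moderate clause counts, other initializations, or clauses of both polarities.

## A PROOF OF LEMMA 1

(i) The size $|Z_c(\tau^*)|$ is binomial with mean $2\lambda$. It is at most $\lambda/10$ with probability at most

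$$e^{-2\lambda}(20e)^{\lambda/10}\le e^{-1.6\lambda}\le m^{-1.4}.$$

It is at least $12\ln m$ with probability at most $(e/6)^{12\ln m}\le m^{-9}$.

The mean of $|Z_c(\tau_1)|$ is at least $2e^{b/s}\lambda\ge2e^4\lambda\ge9W$. This size is therefore below $W$ with probability at most $e^{-9W}(9e)^W\le e^{-5W}$. A union bound over $c$ proves (i).

(ii) Put $g=1/(s-1)$, so that $p_{\tau-1}=(1+g)p_\tau$. Certificates have at most $k$ literals, so $\kappa_a(p_{\tau-1})\le(1+g)^k\kappa_a(p_\tau)$. Also, $1-p_{\tau-1}\le(1-p_\tau)(1-gp_\tau)$. Hence

$$\frac{\mu_a(\tau-1)}{\mu_a(\tau)}\le e^{-g(\lambda_\tau-k)}\le e^{-\lambda/(2s)}.\qquad■$$

## B PROOF OF LEMMA 2

**The reserve.** Let $R_c$ contain the irrelevant literals of clause $c$ that start in state $N+1$ and have exactly one 1 among their first $\tau^*$ coins, located among the first $\tau_0$. Each irrelevant literal belongs to $R_c$ independently with probability $p_{\tau^*}\tau_0/(s-1)$.

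By Eq. (3), $\tau_0/(s-1)\to\infty$, and so $\mathbb E|R_c|/W\to\infty$. By the Chernoff bound, w.h.p. $|R_c|\ge20W$ for every $c$. Fix initial states and coins for which this and Lemma 1(i) hold.

**The sampling law.** Let $\mathcal D$ be the law of the sample in one step. Let $E_{c,\tau}$ be the set of negative inputs satisfying $S_c(\tau)$. Let $B_c$ be the set of inputs that falsify fewer than $W$ literals of $R_c$. We claim that w.h.p.:

- (S1) positive samples have $\mathcal D$-probability at least $\pi_0/2$;
- (S2) samples satisfying some $Z_c(\tau_1)$ have $\mathcal D$-probability at most $m^{-2}$;
- (S3) if $\tau\le\tau^*$, $|Z_c(\tau)|<W$ and $E_{c,\tau}\ne\emptyset$, then $\mathcal D(E_{c,\tau})\ge\pi_0m^{-7}/2$;
- (S4) if $\tau_0\le\tau\le\tau^*$, then $\mathcal D(B_c\cap E_{c,\tau})\le m^{-2}\mathcal D(E_{c,\tau})$.

In online training, the probability in (S1) is at least $\pi_0$. The one in (S2) is at most $m2^{-W}\le m^{-5}$, and the one in (S3) is at least $\pi_0m^{-7}$.

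For (S4), choose $10W$ literals of $R_c$ on distinct variables. None belongs to $S_c(\tau)$. Conditional on $E_{c,\tau}$, each is either certainly false or an independent fair bit. By Hoeffding's inequality, the conditional probability of $B_c$ is at most $e^{-3.2W}\le m^{-32}$.

Now consider a training set with $n\ge m^8$. There are at most $m^2$ pairs $(c,\tau)$. Properties (S1) and (S3) follow from the Chernoff bound and a union bound, since each expected count is at least $\pi_0m$. Property (S2) follows from Markov's inequality. For (S4), condition on which training samples lie in $E_{c,\tau}$. Markov's inequality bounds the failure probability for that pair by $m^{-30}$. This proves the claim, and we fix $\mathcal D$ satisfying (S1)–(S4).

**Part (i).** The following three events hold w.h.p.:

- none of the first $m$ samples satisfies any $Z_c(\tau_1)$;
- at least $\pi_0m/4$ of these samples are positive;
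- more than $\tau^*$ of the values $U_{1,j}$ with $j\le\pi_0m/4$ are at most $1/2$.

While all ages are at most $\tau_1$, each clause contains $Z_c(\tau_1)$ and rejects these samples. If this phase lasted for $m$ steps, every positive sample among them would be a round with $u_1=1/2$. Clause 1 would then be older than $\tau^*$, a contradiction. So the phase ends within $m$ steps, and no sample is accepted during it.

**Part (ii).** Given the past, consider a never-hit clause of age $\tau\in[\tau_0,\tau^*]$. For $x\in E_{c,\tau}$, it has a Type II hit on sample $x$ with probability $\mathcal D(x)u_2(x)$, where $1/2\le u_2\le1$. By (S4), the probability of such a hit with $x\in B_c$ is at most $2m^{-2}$ times the probability of a Type II hit.

A clause has at most one first hit. Summing over steps and clauses, the probability that some first hit of this kind has $x\in B_c$ is at most $2/m$.

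Just before the hit, all literals of $R_c$ are in state $N$. If $x\notin B_c$, at least $W$ of them move to state $N+1$. Their remaining coins up to index $\tau^*$ are 0, so they stay included while the age is at most $\tau^*$.

**Part (iii).** Between rounds, a never-hit clause does not change. Suppose that its age is at most $\tau^*$, that it is not wide, and that it accepts a negative input. By (S3), it is hit in each step with probability at least $\pi_0m^{-7}/4$. The probability that $m^8$ steps pass with no round and no hit of this clause is at most $e^{-\pi_0m/4}$. Take a union bound over the clauses and over the $q+1$ possible starting points, namely the start of training and the first $q$ rounds. ■

## C PROOF OF LEMMA 3

Put $\nu=M/m$. If $\nu=0$, then $H$ is the whole cube and the claims are immediate. Otherwise let $h=\mathbf 1_H/(1-\nu)^m$, so that $\mathbb Eh(z)=1$ for every $z$. Define

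$$\hat h(S)=2^{-q}\sum_zh(z)(-1)^{\sum_{i\in S}z_i},\qquad \Psi=\sum_{S\subseteq[q],\,|S|\le W}2^{-|S|}\,\hat h(S)^2.$$

We first show that $\mathbb E\Psi\le1+o(1)$.

Two points $z,z'$ at Hamming distance $d$ both satisfy $D_c$ exactly when $D_c$ avoids $q+d$ given literals. This has probability $\nu K(d)$, where $K(d)=\mathbb E(1-\eta)^{q+d}/\nu$. By the binomial theorem,

$$\mathbb E[h(z)h(z')]=\Big(\frac{1-2\nu+\nu K(d)}{(1-\nu)^2}\Big)^m=\sum_{j=0}^m\beta_jK(d)^j,\qquad0\le\beta_j\le\frac{\tilde M^j}{j!},$$

where $\tilde M=M/(1-\nu)^2=M+o(1)\le q$.

The function $K(d)$ is a weighted average of the functions $(1-\eta)^d$. Hence $K(d)^j$ is a weighted average of functions $\theta^d$ with $0\le\theta\le e^{-j\lambda/q}$. Averaging coordinate by coordinate, the contribution of $\theta^d$ to $\mathbb E\Psi$ is

$$\psi(\theta)=\sum_{|S|\le W}2^{-|S|}\Big(\frac{1-\theta}2\Big)^{|S|}\Big(\frac{1+\theta}2\Big)^{q-|S|}\le\min\Big\{e^{-q(1-\theta)/4},\ (q+1)^W\Big(\frac{1+\theta}2\Big)^q\Big\}.$$

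The first bound drops the restriction on $|S|$. The second counts the sets $S$. We split the sum over $j$ into four ranges.

- The term $j=0$ contributes at most 1.
- For $1\le j\le q/\lambda$, we have $\psi\le e^{-j\lambda/8}$. These terms contribute at most $\sum_{j\ge1}(qe^{-\lambda/8})^j=o(1)$.
- For $q/\lambda<j\le q/\sqrt\lambda$, we have $\psi\le e^{-q/8}$. Since $\sum_{j\le r}q^j/j!\le(eq/r)^r$ for $0<r\le q$, the coefficients sum to at most $(e\sqrt\lambda)^{q/\sqrt\lambda}=e^{o(q)}$. These terms contribute $o(1)$.
- For $j>q/\sqrt\lambda$, we have $\theta\le e^{-\sqrt\lambda}$. As $W\ln q=o(q)$, this gives $\psi\le2^{-(1-o(1))q}$. The coefficients sum to at most $e^{\tilde M}\le2^{(1-\delta)q+o(1)}$. These terms also contribute $o(1)$.

Thus $\mathbb E\Psi\le1+o(1)$. Since $\mathbb E\hat h(\emptyset)=1$,

$$\mathbb E\big(\hat h(\emptyset)-1\big)^2+\mathbb E\big[\Psi-\hat h(\emptyset)^2\big]=\mathbb E\Psi-1=o(1).$$

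Both random variables on the left are non-negative. So $\hat h(\emptyset)$ and $\Psi$ both tend to 1 in probability. The bound on $|H|$ follows from $(1-\nu)^m=(1+o(1))e^{-M}$.

Finally, let $D$ be any set of irrelevant literals. We may assume that it is not contradictory and, by passing to a subset, that $w=|D|\le W$. The indicator of the points satisfying $D$ has Fourier coefficients $\pm2^{-w}$ on the subsets of its $w$ variables, and 0 elsewhere. By Parseval's identity and the Cauchy–Schwarz inequality, the fraction of $H$ that satisfies $D$ is at most

$$\frac{\sqrt\Psi}{\hat h(\emptyset)}\Big(\sum_{i=0}^w\binom wi2^i4^{-w}\Big)^{1/2}=\frac{\sqrt\Psi}{\hat h(\emptyset)}\,(3/4)^{w/2}.$$

The prefactor does not depend on $D$ and is w.h.p. at most 2. ■

## D PROOF OF LEMMA 6

Take $\gamma=e^{-120}/4$ and $p=\lambda/q$. Fix $r\le r_0$ of the sets. The numbers $X_i$ of occurrences of the variables $z_i$ in them are independent and binomial with parameters $2r$ and $p$.

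Put $x=2rpe^{60}$. Since $rp\le\gamma$, we have $x\le1$ and $qx^2\le r\lambda$. Moreover,

$$\mathbb E\exp\big(60X_i\mathbf 1[X_i\ge2]\big)\le1+\sum_{j\ge2}\frac{x^j}{j!}\le e^{x^2}.$$

By Markov's inequality,

$$P\Big(\sum_iX_i\mathbf 1[X_i\ge2]\ge\frac{r\lambda}{20}\Big)\le e^{qx^2-3r\lambda}\le m^{-1.8r}.$$

There are at most $m^r$ choices of the sets, and $\sum_{r\ge1}m^{-0.8r}=o(1)$. So w.h.p., for every choice, repeated variables account for fewer than $r\lambda/20$ occurrences. By Lemma 1(i), there are at least $r\lambda/10$ occurrences in total. ■

## E THE SINGLE CLAUSE IN REMARK 2

Let $m=T=1$ and $f=x_1\wedge x_2$, with $s>1$ and $N$ fixed. Start from any state, and call every literal other than $x_1,x_2$ *foreign*.

While the clause contains a foreign literal, it rejects at least half of the positive inputs. Each step is then, with probability at least $\pi_0(1-1/s)^2/4$, a Type I feedback on a rejected sample that leaves the states of $x_1$ and $x_2$ unchanged.

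For a suitable constant $C$, with probability at least $1/2$, every foreign literal has at least $N$ ones among its next $\lceil C\ln q\rceil$ coins. Condition on these coins. With probability $q^{-O(1)}$, all foreign literals are then excluded within $\lceil C\ln q\rceil$ steps, without lowering $x_1$ or $x_2$.

If $x_1$ or $x_2$ is now missing, the next step is a Type II hit that raises its state with probability at least $\pi_0/2$. At most $2N$ such raises are needed. Alternating the two moves reaches the absorbing clause $x_1\wedge x_2$ within $O(\ln q)$ steps with probability $q^{-O(1)}$. This holds from every state, so the expected absorption time is $q^{O(1)}$. ■
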